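# Testing a high-dimensional mean under a low-rank and diagonal decomposition: the sample size needed for known-covariance power

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** exponential weights; factor model; Heywood case; Hotelling's test; Mahalanobis distance; minimax separation rate.

**Abstract.** We test whether a $p$-variate normal mean is zero, with $n$ degrees of freedom available for the covariance matrix. That matrix is known only to be a positive semi-definite matrix of rank at most $r$ plus a positive diagonal matrix. Suppose that $p\to\infty$ and $1\le r\le p^{1/2-\kappa}$ for a fixed $\kappa\in(0,1/2)$. We prove that the power of the known-covariance chi-square test can be guaranteed asymptotically over the whole model if and only if $n/(r\log p)^{3/2}\to\infty$. For $n\ge(r\log p)^{1+\kappa}$, the minimax separation in squared Mahalanobis distance is of exact order $p^{1/2}\{1+(r\log p)^{3/2}/n\}$. Nothing is assumed about eigenvalues, factor strengths, incoherence or identifiability. The test attaining these bounds is randomized and keeps its level in finite samples for every positive definite covariance matrix. It uses exhaustive search and is not a polynomial-time procedure.

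## 1. INTRODUCTION

### 1.1 Brief review

A large covariance matrix is usually estimated so that it can be used in another procedure. Wu, Qin & Zhu (2018) estimated it under a "low-rank + diagonal" decomposition, without requiring the two components to be identifiable. For bounded eigenvalues and rank $r$, they gave the Frobenius rate $\max\{(rp/n)^{1/2},(p\log p/n)^{1/2}\}$. They ended by asking about other criteria, including the power of hypothesis tests. Their rate does not vanish when $p>n$, so it cannot settle that question.

The basic testing problem is Hotelling's, whose statistic is undefined when $p>n$. Bai & Saranadasa (1996) and Chen & Qin (2010) replaced the Mahalanobis norm by the Euclidean norm, and Srivastava & Du (2008) standardized each variable. Lopes, Jacob & Wainwright (2011) used random projections, and Li et al. (2020) used ridge regularization. Blanchard & Fermanian (2021) found the minimax separation in the Euclidean norm with unknown covariance. In our normalization its square is of order $\|\Sigma\|_F$. One pervasive factor makes this as large as $p$, whereas the known-covariance chi-square test detects a squared Mahalanobis distance of order $p^{1/2}$.

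Other tests are designed for factor structure. Ma, Lan & Wang (2015) treated a low-dimensional factor model, and Aoshima & Yata (2018) removed a fixed number of strong, distinct spikes. Recent factor-adjusted tests include those of Wang, Huang & Feng (2026) and Liu, Yan & Wang (2026). The preprint arXiv:2612.45183 studies the effect of covariance adjustment on the power of two-sample tests. Kotekal & Gao (2021) obtained minimax rates for sparse means under known correlation patterns. To our knowledge, the best power that can be guaranteed over the entire factor model, with both components unknown, has not been determined.

### 1.2 Summary of this paper

For normal data and $r\le p^{1/2-\kappa}$, we show that not knowing the covariance matrix costs no power exactly when $n\gg(r\log p)^{3/2}$. This can be far fewer observations than consistent estimation requires. Below that threshold, and down to $n=(r\log p)^{1+\kappa}$, we find the minimax separation up to constants. The exponent $3/2$ is due to the unknown diagonal: if the diagonal is known, $n\gg r$ suffices.

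Section 2 sets up the problem. Section 3 bounds the power of every test, and Section 4 constructs a matching test. Section 5 states the resulting threshold. The proofs, followed by the lemmas they use, are in the Appendix.

## 2. MEAN TESTING UNDER A LOW-RANK AND DIAGONAL DECOMPOSITION

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A subspace $V$ is identified with any matrix whose columns are a basis of it. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $p\to\infty$, with $r$ and $n$ depending on $p$. Throughout,
$$s=r\log p .$$
The letter $C$ denotes a constant that may change between occurrences. It depends only on the fixed numbers $\alpha,\kappa,\eta$ introduced below.

### 2.2 Problem set-up and model assumption

We observe independent vectors
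$$y\sim N_p(\nu,\Sigma),\qquad x_1,\dots,x_n\sim N_p(0,\Sigma),$$
and test $\nu=0$ at a fixed level $\alpha\in(0,1)$. A sample of size $n+1$ with mean $\mu$ reduces to this form by an orthogonal transformation, with $\nu=(n+1)^{1/2}\mu$. So do the two-sample problem with a common covariance matrix and the test of zero intercepts in multivariate regression.

The model is
$$\mathbf F^r=\{L+D:\ L\succeq0,\ \operatorname{rank}(L)\le r,\ D\succ0\text{ diagonal}\},$$
and the signal is measured by $\rho=\nu^T\Sigma^{-1}\nu$. In the one-sample problem, $\rho/(n+1)$ is the largest squared Sharpe ratio of a portfolio. In the two-sample problem, $\rho$ determines the Bayes error of discriminant analysis.

Fix $\kappa\in(0,1/2)$. We use two conditions, both on dimensions only.

**Condition 1.** $1\le r\le p^{1/2-\kappa}$.

**Condition 2.** $n\ge s^{1+\kappa}$.

The best guaranteed power at separation $h$ is
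$$\Psi(h)=\sup_\psi\ \inf\{E_{\nu,\Sigma}\psi:\ \Sigma\in\mathbf F^r,\ \rho\ge h(2p)^{1/2}\},$$
where $\psi$ ranges over all, possibly randomized, tests of level $\alpha$ on $\mathbf F^r$. This function is nondecreasing in $h$ and in $n$.

If $\Sigma$ is known, the chi-square test based on $y^T\Sigma^{-1}y$ has limiting power $\Phi(h-z_\alpha)$ at $\rho=h(2p)^{1/2}$. For $\Sigma=I$, the Neyman–Pearson lemma shows that this test is most powerful against $\nu$ uniform on a sphere. Hence, for fixed $h$,
$$\Psi(h)\le\Phi(h-z_\alpha)+o(1).\tag{1}$$

## 3. A LIMIT ON THE POWER OF EVERY TEST

### 3.1 The lower bound

**Theorem 1.** *Under Conditions 1 and 2, there is a constant $c_0>0$, depending only on $\kappa$, such that*
$$\Psi(c_0s^{3/2}/n)\le\alpha+o(1).$$

### 3.2 Discussion

The proof combines two effects that are individually undetectable. Let $v$ be a unit vector supported on $r$ unknown coordinates. A mean $\nu=tv$ cannot be detected if $t^2$ is a small multiple of $s$. Now let the other variables load on $v^Tx$ with a dense loading vector $w$. This dependence cannot be detected if $\|w\|^2$ is a small multiple of $(ps)^{1/2}/n$.

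In the Mahalanobis distance the two effects multiply, since $\rho=t^2(1+\|w\|^2)$. The $r$ special variables have almost no idiosyncratic variance, so these matrices are close to what factor analysts call Heywood cases.

## 4. A TEST THAT ATTAINS THE LIMIT

### 4.1 Regression adjustment

The test learns a subspace $V$ and uses $V^Tx$ as control variables. For $\dim V=q$, put
$$\Omega_V=\Sigma-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma,\qquad \nu_V=\nu-\Sigma V(V^T\Sigma V)^{-1}V^T\nu,$$
$$\rho_V=\nu^TV(V^T\Sigma V)^{-1}V^T\nu .$$
Thus $\Omega_V$ is the covariance matrix of $x$ given $V^Tx$. Its null space is $V$, and it decreases as $V$ grows.

Let the rows of $X$ be a batch of $N>q$ of the $x_i$. Choose an orthonormal basis $O$ of the orthogonal complement of the columns of $XV$, as a function of $XV$. The *adjusted rows* $\tilde x_1,\dots,\tilde x_{N-q}$ are the rows of $O^TX$. Also put
$$H=y^TV(V^TX^TXV)^{-1}V^Ty,\qquad \tilde y=\frac{y-X^TXV(V^TX^TXV)^{-1}V^Ty}{(1+H)^{1/2}}.$$
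This is classical covariance adjustment (Anderson, 2003).

### 4.2 The testing method

Assume Conditions 1 and 2, and fix $\eta\in(0,1/4)$. Discard observations if necessary so that $n\le s^{3/2+\kappa}$. Set
$$\epsilon=s^{-\kappa/3},\quad k=\lceil r/\epsilon\rceil,\quad J=\lceil3/\kappa\rceil,\quad N=\lfloor n/3\rfloor,\quad m=\lfloor\eta n/(20J)\rfloor,$$
$$\delta=(ps)^{1/2}+m,\qquad\beta=s/\delta,\qquad \ell_j=(ms)^{(J+1-j)/(2J)}\quad(1\le j\le J+1).$$

The *dictionary* $\mathbf A$ consists of the nonzero vectors in $\{-p^3,\dots,p^3\}^p$ with at most $\lceil r/\eta\rceil$ nonzero entries. Hence $\log p\le\log|\mathbf A|\le Cs$. An ordered list $\mathbf v$ of $|\mathbf v|$ dictionary vectors is *admissible for $V$* if its members are linearly independent modulo $V$. The empty list is admissible. We write $V+\mathbf v$ for the span of $V$ and $\mathbf v$.

**Algorithm 1.** All batches below are disjoint. The constants $M_1,\dots,M_J$ depend only on $\kappa$ and $\eta$, and are chosen in the proof.

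*Step 1: Scales.* Take $N$ rows. For each variable $i$, let $\hat d_i$ be its smallest residual sum of squares over all regressions on $k$ other variables, divided by $N-k$. Divide variable $i$ by $\hat d_i^{1/2}$ in $y$ and in all remaining rows.

*Step 2: Dense controls.* Let $V_1$ be the span of $m$ new rows.

*Step 3: Sparse controls.* For $j=1,\dots,J$:

- Take $3m$ new rows and adjust them for $V_j$. Let $X$ contain $m$ adjusted rows, and let $\tau$ be the squared norm of one more.
- For each list $\mathbf v$ admissible for $V_j$ with $|\mathbf v|\le\ell_j$, let $P_{\mathbf v}$ project onto the columns of $X\mathbf v$. Put $R(\mathbf v)=\|(I-P_{\mathbf v})X\|_F^2$.
- Draw one such list $\hat{\mathbf v}$ from
$$\pi(\mathbf v)\propto\exp[-\beta\{R(\mathbf v)+(\tau+M_j\delta)|\mathbf v|\}],\tag{2}$$
and set $V_{j+1}=V_j+\hat{\mathbf v}$.

*Step 4: Decision.* Put $V=V_{J+1}$, $q=\dim V$ and $\alpha'=\alpha/\log n$. Compute $H$, $\tilde y$ and the $\tilde x_i$ from $N$ new rows. Reject if any of the following occurs.

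- (T1) $H$ exceeds the upper $\alpha'$ quantile of the ratio $\chi^2_q/\chi^2_{N-q+1}$ of independent variables.
- (T2) For some $v\in\mathbf A\setminus V$, the statistic $|v^T\tilde y|/\{\sum_i(v^T\tilde x_i)^2/(N-q)\}^{1/2}$ exceeds the upper $\alpha'/(2|\mathbf A|)$ quantile of Student's $t_{N-q}$.
- (T3) $\|\tilde y\|$ is among the $\lfloor(\alpha-2\alpha')(N-q+1)\rfloor$ largest of $\|\tilde y\|,\|\tilde x_1\|,\dots,\|\tilde x_{N-q}\|$.

For large $p$ we have $\dim V_j\le m+J(ms)^{1/2}<2m$, so every step is well defined. For the finitely many other $p$, the test never rejects.

### 4.3 Level and power

**Theorem 2.** *Assume Conditions 1 and 2, and fix $\eta\in(0,1/4)$. Algorithm 1 has level at most $\alpha$ for every positive definite $\Sigma$. Uniformly over $\nu\in\mathbb R^p$ and $\Sigma\in\mathbf F^r$, its power is at least*
$$\Phi\left\{(1-4\eta)\frac{\rho}{(2p)^{1/2}}-C\frac{s^{3/2}}n-z_\alpha\right\}-o(1).$$

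**Remark 1.** *The sets $\mathbf F^r$ are nested, so only an upper bound on the number of factors is needed. If the bound is wrong, the level is still protected. The test is also unchanged by the units of the variables.*

### 4.4 Discussion

Step 1 makes all but a few entries of $D$ close to one. That a low-rank matrix can disturb only a few diagonal entries is also the idea of Lemmas 2 and 3 of Wu, Qin & Zhu (2018). Kelner et al. (2024) used a related rescaling for sparse regression. Step 2 is the randomized range finder of Halko, Martinsson & Tropp (2011). It reduces every factor, however strong, to strength $O\{(p/n)^{1/2}\}$.

With these two steps alone, our argument would require $n\gg s^2$. Step 3 reaches $s^{3/2}$ by ensuring that no sparse combination explains more than $C\{1+(ps)^{1/2}/n\}$ of the remaining variance. The difficulty is that it may select many controls, while the guarantee must hold for each single further control. A union bound over the selected lists is too crude for this.

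We therefore draw the list at random and control its selection bias by a change of measure (Lemma 6). The principle that exponential weights limit selection bias is due to others; see Leung & Barron (2006) and Dwork et al. (2015). Our change of measure acts on the rows of the data matrix, so it needs no lower bound on the sample eigenvalues of the selected controls.

## 5. THE SAMPLE SIZE THRESHOLD

### 5.1 The main result

**Theorem 3.** *Assume Condition 1.*

*(i) $\Psi(h)\to\Phi(h-z_\alpha)$ for every fixed $h>0$ if and only if*
$$n/(r\log p)^{3/2}\to\infty .$$
*In that case, one sequence of level-$\alpha$ tests satisfies*
$$E_{\nu,\Sigma}\psi\ge\Phi\{\rho/(2p)^{1/2}-z_\alpha\}-o(1)\tag{3}$$
*uniformly over $\nu\in\mathbb R^p$ and $\Sigma\in\mathbf F^r$.*

*(ii) Assume also Condition 2, and fix $\gamma\in(\alpha,1)$. The minimax separation $\rho^*=(2p)^{1/2}\inf\{h:\Psi(h)\ge\gamma\}$ satisfies*
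$$\rho^*\asymp p^{1/2}\left\{1+\frac{(r\log p)^{3/2}}n\right\},$$
*with constants depending only on $\alpha,\gamma,\kappa$.*

### 5.2 Two easier cases

The threshold falls if the diagonal is known, or if the eigenvalues are bounded as in Wu, Qin & Zhu (2018). The latter assumption excludes pervasive factors.

**Theorem 4.** *Assume Condition 1. In each of the following cases, there are level-$\alpha$ tests satisfying (3) uniformly over $\nu$ and the indicated $\Sigma\in\mathbf F^r$.*

*(i) The component $D$ is known, and $n/r\to\infty$.*

*(ii) The eigenvalues of $\Sigma$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and Condition 2 holds.*

## 6. CONCLUSION

For normal data with at most $p^{1/2-\kappa}$ factors, the "low-rank + diagonal" assumption guarantees the power of the known-covariance chi-square test exactly when $n\gg(r\log p)^{3/2}$. Neither component has to be identifiable, and the covariance matrix need not be estimated consistently.

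We have not treated $r$ of order $p^{1/2}$ or larger, non-normal data, or the exact separation rate when Condition 2 fails. Algorithm 1 establishes what is statistically possible, and we make no claim about its numerical performance. Whether a polynomial-time test can reach the same threshold remains open.

## APPENDIX

Throughout, $p$ is sufficiently large. "With high probability" means with probability $1-o(1)$, uniformly in the parameters.

### Proof of Theorem 1

We use the second moment method, as in sparse mean and sparse covariance detection (Baraud, 2002; Cai, Ma & Wu, 2015).

*The prior.* Put
$$n_1=n+1,\quad p_2=\lceil p/2\rceil,\quad c=\kappa/10,\quad t^2=cs,\quad\theta=c(s/p_2)^{1/2}/n_1 .$$
Among the first $p-p_2$ coordinates, fix $r$ disjoint groups of size $p_1=\lfloor p/(2r)\rfloor$. Form $T$ by drawing one coordinate uniformly from each group, and let $v=r^{-1/2}1_T$. Independently, let $w$ have independent $N(0,\theta)$ entries in the last $p_2$ coordinates and zeros elsewhere. Take
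$$\nu=tv,\qquad\Sigma=(I+wv^T)(I+wv^T)^T.$$

Since $(I+wv^T)^{-1}=I-wv^T$, we have $\rho=t^2(1+\|w\|^2)$. With high probability $\|w\|^2\ge p_2\theta/2$, and then
$$\rho>(c^2/8)(s^{3/2}/n)(2p)^{1/2}.$$
Moreover,
$$\Sigma=\sum_{i\notin T}e_ie_i^T+\sum_{i\in T}(e_i+v_iw)(e_i+v_iw)^T,$$
where the $e_i$ are coordinate vectors. Thus $\Sigma+bI\in\mathbf F^r$ for every $b>0$. Both $\rho$ and the power of any test are continuous as $b\downarrow0$.

With $c_0=c^2/8$, it therefore suffices to prove that the mixture over $(v,w)$ is $o(1)$ away in total variation from the law $P_0$ given by $\nu=0$, $\Sigma=I$.

*The likelihood ratio.* Let $Y$ have rows $y,x_1,\dots,x_n$, and put $a=Yv-te_1\in\mathbb R^{n_1}$. Fix $v$ and average over $w$. Then $a\sim N(0,I)$. Given the first $p-p_2$ columns of $Y$, the remaining columns are independent $N(0,I+\theta aa^T)$.

Let $Z_v$ be the resulting likelihood ratio with respect to $P_0$, multiplied by $1\{\|a\|^2\le2n_1\}$. Then $E_0Z_v=P(\chi^2_{n_1}\le2n_1)\to1$.

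Take another draw $v'$, with corresponding $T'$ and $a'$, and put $\omega=v^Tv'\in[0,1]$. On the two truncation events, $\theta\|a\|^2$ and $\theta\|a'\|^2$ are $o(1)$. Integrating the product of the likelihood ratios over the last $p_2$ columns then gives
$$\{1-\theta^2(a^Ta')^2\}^{-p_2/2}\le\exp\{c^2s(a^Ta')^2/n_1^2\}.$$

The first columns contribute $\exp\{t(v+v')^Ty-t^2\}$. This equals $e^{t^2\omega}$ times the likelihood ratio that shifts the mean of $y$ to $t(v+v')$. Under the shifted law, $a'-\omega a$ is independent of $a$ and is distributed as $N\{t\omega(1-\omega)e_1,(1-\omega^2)I\}$. Since $t^2\le n_1/2$, on the truncation event we have
$$|a^Ta'|\le3n_1\omega+(2n_1)^{1/2}|\zeta|,\qquad\zeta\sim N(0,1).$$
Consequently,
$$E_0Z_vZ_{v'}\le e^{(c+18c^2)s\omega}\,E e^{4c^2s\zeta^2/n_1}\le\{1+o(1)\}\,p^{\kappa|T\cap T'|},$$
because $s=o(n)$, $s\omega=|T\cap T'|\log p$ and $c+18c^2\le\kappa$.

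The variable $|T\cap T'|$ is binomial with parameters $r$ and $1/p_1$. By Condition 1,
$$Ep^{\kappa|T\cap T'|}\le\exp(rp^\kappa/p_1)\le\exp(4p^{-\kappa})\to1 .$$
Hence the average of $Z_v$ over $v$ tends to one in $L^2(P_0)$. The truncation removed mass $o(1)$, so the total variation distance tends to zero. ∎

### Proof of Theorem 2

If observations were discarded, then $s^{3/2}/n=o(1)$ both before and after discarding. We may thus assume $s^{1+\kappa}\le n\le s^{3/2+\kappa}$. With Condition 1, this gives
$$s=o(p^{1/2}),\qquad s=o(m),\qquad n\le\min(s^2,p^{3/4}).\tag{4}$$

*Level.* Condition on Steps 1–3, and let $\nu=0$. By Lemma 1, (T1) has probability $\alpha'$, and each statistic in (T2) is the absolute value of a $t_{N-q}$ variable. The norms in (T3) are exchangeable and have no ties. The rejection probability is at most $\alpha'+\alpha'+(\alpha-2\alpha')=\alpha$.

*The controls.* Now let $\Sigma\in\mathbf F^r$. Rescaling preserves $\mathbf F^r$ and $\rho$, so we keep the symbols $\nu,\Sigma,D$ for the rescaled quantities. Condition on the events of Lemmas 2 and 3. Put
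$$g(\mathbf v\mid V)=m(\operatorname{tr}\Omega_V-\operatorname{tr}\Omega_{V+\mathbf v})=m\operatorname{tr}(\Pi\Omega_V),\tag{5}$$
where $\Pi$ projects onto the columns of $\Omega_V^{1/2}\mathbf v$. Call $V$ *$(K,\ell)$-saturated* if $g(\mathbf v\mid V)\le K\delta\ell$ for every admissible list with $|\mathbf v|\le\ell$.

By Lemma 3, if $|\mathbf v|\le\ell_1=(ms)^{1/2}$, then
$$g(\mathbf v\mid V_1)\le m\{Cr(p/m)^{1/2}+2\ell_1\}\le C\delta\ell_1 .$$
So $V_1$ is $(C,\ell_1)$-saturated. Apply Lemma 4 for $j=1,\dots,J$, choosing $M_j$ at each stage. Since $J$ is fixed and $\ell_{J+1}=1$, the final $V$ is $(C,1)$-saturated with high probability. Writing $\Omega=\Omega_V$, this says
$$\|\Omega v\|^2\le\Lambda\,v^T\Omega v\quad(v\in\mathbf A),\qquad\Lambda=C\{1+(ps)^{1/2}/n\}\ge1.\tag{6}$$
For $v\in V$, both sides vanish. We condition on such a $V$ and distinguish three cases.

*Case 1: $\rho_V\ge n^{3/5}$.* By Chebyshev's inequality, the critical value in (T1) is at most $\{q+C(n\log n)^{1/2}\}/(N-q)$. By Lemma 1 and monotonicity in the noncentrality, $H\ge\{q+n^{3/5}-O_p(n^{1/2})\}/(N-q)$. So (T1) rejects with high probability.

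In the other two cases, $\rho_V<n^{3/5}$. Then $\rho_V=o(p^{1/2})$ by (4), and $H=q/(N-q)+o_p(1)\le\eta$ with high probability.

*Case 2: some $v\in\mathbf A$ has $(v^T\nu_V)^2>K_0s\,v^T\Omega v$.* Such a $v$ is not in $V$, because $V^T\nu_V=0$. Since $\log(|\mathbf A|/\alpha')\le Cs=o(N-q)$, the critical value in (T2) is at most $Cs^{1/2}$. When $H\le\eta$, the statistic for $v$ has noncentrality at least $(K_0s/2)^{1/2}$. For a large enough constant $K_0$, (T2) rejects with high probability.

*Case 3: $(v^T\nu_V)^2\le K_0s\,v^T\Omega v$ for all $v\in\mathbf A$.* Put $\rho'=\rho-\rho_V$ and $u=\Sigma^{-1}\nu_V$. Since $V^T\Sigma u=0$, we have $\Omega u=\nu_V$. By Lemma 1, $u^T\nu_V=u^T\Sigma u=\rho'$. We claim that
$$\|\nu_V\|^2\ge(1-3\eta)\rho'-Cs\Lambda.\tag{7}$$

We may assume $u\ne0$. Let $T$ be the exceptional set in Lemma 2(b) for $k'=\lceil r/\eta\rceil$. Since $\Sigma\succeq D$, Lemma 2 gives
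$$\sum_{i\notin T}u_i^2\le\frac{\rho'}{1-\eta-C\epsilon},\qquad\|u\|^2\le2p^2\rho' .$$
Define $v$ by rounding the entries $u_i$, $i\in T$, towards zero to multiples of $\|u\|/p^3$, and setting the other entries to zero. Then $v$ is a scalar multiple of a dictionary vector. The squared rounding error on $T$ is at most $2\rho'/p^3$. Hence $w=u-v$ satisfies $\|w\|^2\le\rho'/(1-2\eta)$.

Let $b^2=v^T\Omega v$. By (6) and the assumption of this case,
$$b^2=v^T\nu_V-(\Omega v)^Tw\le b\{(K_0s)^{1/2}+\Lambda^{1/2}\|w\|\}.$$
It follows that
$$\rho'=v^T\nu_V+w^T\nu_V\le K_0s+\|w\|\{(K_0s\Lambda)^{1/2}+\|\nu_V\|\}.$$
Inserting the bound on $\|w\|$ and solving the quadratic inequality gives
$$\{(1-2\eta)\rho'\}^{1/2}\le\|\nu_V\|+2(K_0s\Lambda)^{1/2}.$$
Squaring, with $(a_1+a_2)^2\le(1+\eta)a_1^2+(1+\eta^{-1})a_2^2$, proves (7).

Now condition also on $XV$ and $V^Ty$ in Step 4, with $H\le\eta$. The mean of $\tilde y$ is $\mu=\nu_V/(1+H)^{1/2}$. By (4), (6) and (7),
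$$\|\mu\|^2\ge(1-4\eta)\rho-Cp^{1/2}s^{3/2}/n-o(p^{1/2}).\tag{8}$$

Lemma 3 gives $\|\Omega\|_F^2=p\{1+o(1)\}$ and $\|\Omega\|_{op}=o(p^{1/2})$. By Lyapunov's theorem, $(\|\zeta\|^2-\operatorname{tr}\Omega)/(2p)^{1/2}$ is asymptotically standard normal for $\zeta\sim N(0,\Omega)$. Since $N-q\to\infty$, the empirical critical value in (T3), on this scale, tends to $z_\alpha$ in probability. Finally,
$$\|\tilde y\|^2=\|\mu\|^2+2\mu^T\zeta+\|\zeta\|^2,$$
and $\mu^T\zeta=O_p(\|\Omega\|_{op}^{1/2}\|\mu\|)=o_p(\|\mu\|^2+p^{1/2})$. Thus (T3) rejects with probability $\Phi\{\|\mu\|^2/(2p)^{1/2}-z_\alpha\}+o(1)$, uniformly in $\mu$. Together with (8), this proves the theorem. ∎

### Proof of Theorem 3

(i) If $n/s^{3/2}\to\infty$, then Condition 2 holds eventually, and Theorem 2 applies for every fixed $\eta$. Letting $\eta\to0$ sufficiently slowly gives (3). With (1), this gives $\Psi(h)\to\Phi(h-z_\alpha)$.

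Conversely, suppose that $n/s^{3/2}$ is bounded along a subsequence. Replace $n$ by $\max(n,\lceil s^{3/2}\rceil)$. This cannot decrease $\Psi$, and Condition 2 now holds. Along the subsequence, $s^{3/2}/n\ge b$ for some $b>0$. Theorem 1 gives $\Psi(c_0b)\le\alpha+o(1)$ there, whereas $\Phi(c_0b-z_\alpha)>\alpha$.

(ii) Theorem 2 with $\eta=1/8$ gives the upper bound. Theorem 1 gives $\rho^*\ge c_0(2p)^{1/2}s^{3/2}/n$. By (1), also $\rho^*\ge h_0(2p)^{1/2}$ for any fixed $h_0>0$ with $\Phi(h_0-z_\alpha)<\gamma$. ∎

### Proof of Theorem 4

(i) Rescale so that $D=I$. Discard rows so that $n\le p^{3/4}$; we still have $n/r\to\infty$. Use only Step 2 and tests (T1) and (T3), with $V=V_1$.

The first part of the proof of Lemma 3 gives $\|\Omega_V\|_{op}\le C(p/m)^{1/2}$ with high probability. At most $r$ eigenvalues of $\Omega_V$ exceed one, and at most $m$ are below one. Hence $\|\Omega_V-I\|_F^2\le Crp/m+m=o(p)$. Since $\Sigma\succeq I$, we have $\|\nu_V\|^2\ge\rho-\rho_V$, which replaces (7). The analysis of (T1) and (T3) is unchanged.

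(ii) With high probability, every $\hat d_i\ge c_1/2$. The rescaled $\Sigma$ then has operator norm at most $2c_2/c_1$. So (6) holds with $\Lambda=2c_2/c_1$, and $s\Lambda=o(p^{1/2})$ in (7).

In both cases, let $\eta\to0$ slowly. ∎

## LEMMAS AND THEIR PROOFS

Lemmas 2–6 are stated in the setting of Theorem 2, with $\Sigma\in\mathbf F^r$ and (4) in force. We use two standard facts (Vershynin, 2018; Halko, Martinsson & Tropp, 2011, Section 10).

**(F1)** For independent standard normal $\zeta_i$, real $a_i$ and $t>0$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_ia_i(\zeta_i^2-1)\Big|\le C\big(\|a\|t^{1/2}+\max_i|a_i|\,t\big).$$

**(F2)** Let $G$ be a standard normal $a\times b$ matrix and $B$ a fixed matrix. With probability at least $1-e^{-t^2/2}$, $\|GB\|_{op}\le\|B\|_F+(a^{1/2}+t)\|B\|_{op}$. If $a\le b$, then with the same probability the smallest singular value of $G$ is at least $b^{1/2}-a^{1/2}-t$.

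**Lemma 1.** *Let $\Sigma\succ0$ and fix $V$. Then $\rho=\rho_V+\nu_V^T\Sigma^{-1}\nu_V$. The variable $H$ is distributed as a ratio $\chi^2_q(\rho_V)/\chi^2_{N-q+1}$ of independent variables, where $\rho_V$ is the noncentrality. Given $XV$ and $V^Ty$, the vectors $\tilde y,\tilde x_1,\dots,\tilde x_{N-q}$ are independent and normal with covariance $\Omega_V$. The first has mean $\nu_V/(1+H)^{1/2}$, and the others have mean zero.*

*Proof.* The identity follows by projecting $\Sigma^{-1/2}\nu$ onto $\Sigma^{1/2}V$. The law of $H$ is that of Hotelling's statistic (Anderson, 2003, Theorem 5.2.2).

Let $B=\Sigma V(V^T\Sigma V)^{-1}$. Write $y=BV^Ty+e$ and $X=XVB^T+E$. The vector $e$ and the rows of $E$ are independent of each other and of $(XV,V^Ty)$. They have covariance $\Omega_V$, and means $\nu_V$ and $0$ respectively.

For $a=XV(V^TX^TXV)^{-1}V^Ty$, we have $y-X^Ta=e-E^Ta$ and $O^TX=O^TE$. The claim follows from $\|a\|^2=H$ and $O^Ta=0$. ∎

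**Lemma 2.** *With high probability, the matrix $\Sigma=L+D$ obtained after the rescaling in Step 1 satisfies the following.*

*(a) $D_{ii}\le1+C\epsilon$ for all $i$.*

*(b) For each integer $k'\in[r,k]$, we have $D_{ii}\ge1-r/k'-C\epsilon$ outside a set of $k'$ indices.*

*(c) $\lambda_{\min}(\Sigma)\ge1/(2p^2)$.*

*Proof.* Work in the original units. Let $\sigma^2_{i|T}$ be the variance of variable $i$ given the variables in $T$. For $|T|=k$, the residual sum of squares is distributed as $\sigma^2_{i|T}\chi^2_{N-k}$. There are at most $p^{k+1}$ pairs $(i,T)$, and $k\log p\le C\epsilon^2n$. By (F1), with high probability and uniformly in $i$,
$$\hat d_i=\{1+O(\epsilon)\}\min_{|T|\le k,\ i\notin T}\sigma^2_{i|T}.\tag{9}$$
Part (a) follows because $\sigma^2_{i|T}\ge D_{ii}$.

For (b), we use the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Choose $T$ of size $k'$ to maximize $f(T)=\det\Sigma_{TT}/\det D_{TT}$. For $i\notin T$, put $U=T\cup\{i\}$ and $B=D_{UU}^{1/2}\Sigma_{UU}^{-1}D_{UU}^{1/2}$.

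The matrix $B$ is positive definite and has at least $k'+1-r$ unit eigenvalues. Its diagonal entries are $B_{jj}=f(U\setminus\{j\})/f(U)$, so $B_{ii}$ is the largest. Hence
$$D_{ii}/\sigma^2_{i|T}=B_{ii}\ge1-r/(k'+1),$$
and (9) gives (b).

For (c), write $L=FF^T$ with $F$ of size $p\times r$, and let $\Theta=\Sigma^{-1}$. The minimum of $u^T\Sigma u$ subject to $u_i=1$ is $1/\Theta_{ii}$; let $u$ attain it. Now minimize $\|D^{1/2}u'\|_1$ subject to $u'_i=1$ and $F^Tu'=F^Tu$. This linear program has a basic optimal solution with at most $r$ nonzero entries besides the $i$th. For that solution,
$$u'^T\Sigma u'\le\|F^Tu\|^2+\|D^{1/2}u\|_1^2\le p/\Theta_{ii}.$$
By (9), $\hat d_i\Theta_{ii}\le2p$. The rescaled precision matrix therefore has trace at most $2p^2$. ∎

**Lemma 3.** *On the event of Lemma 2, the following holds with high probability over Step 2. For every $V\supset V_1$ with $\dim V<2m$, at most $r$ eigenvalues of $\Omega_V$ exceed 2, and*
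$$\|\Omega_V\|_{op}\le\lambda:=C(p/m)^{1/2},\qquad\|\Omega_V-I\|_F\le C\epsilon p^{1/2}.\tag{10}$$

*Proof.* The operator norm bound follows the argument of Halko, Martinsson & Tropp (2011). Write $V_1=\Sigma^{1/2}G$, with $G$ standard normal of size $p\times m$. Let $P$ project onto the columns of $\Sigma G$. Then $\Omega_{V_1}=\Sigma^{1/2}(I-P)\Sigma^{1/2}$, so $\|\Omega_{V_1}\|_{op}\le\|(I-P)\Sigma\|_{op}$.

In an eigenbasis, write $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $r$ largest eigenvalues. Then $\|\Sigma_2\|_{op}\le2$. Split the rows of $G$ into $G_1,G_2$ accordingly, and let $G_1^+$ be the pseudoinverse. The matrix $I-P$ annihilates $\Sigma GG_1^+[I_r\ \ 0]$. Subtracting this matrix from $\Sigma$ gives
$$\|(I-P)\Sigma\|_{op}\le\|\Sigma_2\|_{op}+\|\Sigma_2G_2G_1^+\|_{op}\le C(p/m)^{1/2}$$
with high probability, by (F2) and $r=o(m)$. The same bound holds for $\Omega_V\preceq\Omega_{V_1}$.

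Since $\Omega_V\preceq\Sigma$, at most $r$ of its eigenvalues exceed $1+C\epsilon$. Since $\Sigma-\Omega_V$ has rank below $2m$, Lemma 2(b) with $k'=k$ shows that at most $k+2m$ eigenvalues are below $1-C\epsilon$. Therefore
$$\|\Omega_V-I\|_F^2\le C\epsilon^2p+r\lambda^2+k+2m\le C\epsilon^2p .$$
The last step uses $r/m\le C\epsilon^3$ and $k+2m\le n\le p^{3/4}\le\epsilon^2p$. ∎

The remaining lemmas concern round $j$ of Step 3, conditionally on all earlier steps. Write $V=V_j$, $\ell=\ell_j$, $M=M_j$ and $\Omega=\Omega_V$, and assume (10). By Lemma 1, we may write $X=G\Omega^{1/2}$, with $G$ standard normal of size $m\times p$ and independent of $\tau$.

Suppose the concatenation $\mathbf{vw}$ is admissible, with $|\mathbf v|=l\ge0$, $|\mathbf w|=l'\ge1$ and $l+l'\le\ell$. For such a pair, put
$$Q=P_{\mathbf{vw}}-P_{\mathbf v},\qquad d=l'(m+p-2l-l'),\qquad\xi(\mathbf v,\mathbf w)=\|QG\|_F^2-d .$$
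Lemma 4 is deduced from Lemmas 5 and 6, whose proofs do not use it.

**Lemma 4.** *Suppose $V$ is $(K,\ell_j)$-saturated and $M\ge6K+C$ for a sufficiently large $C$. Then, with high probability, $V+\hat{\mathbf v}$ is $(8M+C,\ell_{j+1})$-saturated.*

*Proof.* The variance of $\tau$ is $2\|\Omega\|_F^2\le Cp=o(\delta^2)$. So $|\tau-\operatorname{tr}\Omega|\le\delta$ with high probability. By (F2) and (10), also $\|X\|_{op}^2\le Cp$ with high probability. We intersect these events with that of Lemma 5.

First we bound the selected length. If $l=|\mathbf v|>\ell/2$, then $g(\mathbf v\mid V)\le2K\delta l$. Lemma 5, applied to the pair $(\emptyset,\mathbf v)$, gives
$$R(\emptyset)-R(\mathbf v)-\tau l\le(6K+C)\delta l .$$
Since $\beta\delta=s$, the choice of $M$ ensures $\pi(\mathbf v)\le\pi(\mathbf v)/\pi(\emptyset)\le|\mathbf A|^{-2l}$. Summing over lists shows that $|\hat{\mathbf v}|\le\ell/2$ with high probability.

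Put $l'=\lfloor\ell_{j+1}\rfloor\ge1$. By (4) and the choice of $J$,
$$2\le\ell/\ell_{j+1}=(ms)^{1/(2J)}\le s^{\kappa/2}.\tag{11}$$
For each admissible $\mathbf v$ with $|\mathbf v|\le\ell/2$, choose a list $\mathbf w(\mathbf v)$ of length $l'$, admissible for $V+\mathbf v$, that maximizes $g(\mathbf w\mid V+\mathbf v)$. This choice does not depend on $G$. Shorter lists can be extended by coordinate vectors without decreasing $g$, so it suffices to bound this maximum at $\hat{\mathbf v}$. Write $\hat{\mathbf w}=\mathbf w(\hat{\mathbf v})$.

The map $\mathbf v\mapsto\mathbf v\mathbf w(\mathbf v)$ is injective. Hence
$$\sum_{|\mathbf v|\le\ell/2}\pi(\mathbf v)\,\frac{\pi\{\mathbf v\mathbf w(\mathbf v)\}}{\pi(\mathbf v)}\le1 .$$
By Markov's inequality, $\pi(\hat{\mathbf v}\hat{\mathbf w})/\pi(\hat{\mathbf v})\le e^s$ with high probability. By (2), this gives
$$R(\hat{\mathbf v})-R(\hat{\mathbf v}\hat{\mathbf w})-l'\operatorname{tr}\Omega\le(M+2)\delta l'.$$

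Next apply Lemma 6 with $b=Cp$. Its right side is at most $e^{Csl'}$, because $\beta^2p\le s$. Markov's inequality gives $\xi(\hat{\mathbf v},\hat{\mathbf w})\ge-C\delta l'$ with high probability.

The lower bound of Lemma 5, together with (11), now yields
$$\tfrac18\,g(\hat{\mathbf w}\mid V+\hat{\mathbf v})\le(M+C)\delta l'+C\delta\ell s^{-\kappa/2}\le(M+C)\delta\ell_{j+1}.\qquad∎$$

**Lemma 5.** *With high probability, the following holds simultaneously for all pairs $(\mathbf v,\mathbf w)$ as above. With $g=g(\mathbf w\mid V+\mathbf v)$ and $\Delta=C\delta\{l'+(l+l')s^{-\kappa/2}\}$,*
$$g/8-\Delta\le R(\mathbf v)-R(\mathbf{vw})-l'\operatorname{tr}\Omega-\xi(\mathbf v,\mathbf w)\le3g+\Delta.\tag{12}$$
*Moreover, $|\xi(\emptyset,\mathbf w)|\le C\delta l'$.*

*Proof.* Fix a pair. Choose an orthonormal basis of $\mathbb R^p$ in three blocks, such that the first spans $\Omega^{1/2}\mathbf v$ and the first two span $\Omega^{1/2}\mathbf{vw}$. In this basis, write $G=(G_1,G_2,G_3)$ and $\Omega=(\Omega_{ab})$. By (5), $g=m\operatorname{tr}\Omega_{22}$.

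The projections $P_{\mathbf v}$ and $P_{\mathbf{vw}}$ are onto the columns of $G_1$ and of $(G_1,G_2)$. So $QG_1=0$, and $W=G_2^TQG_2$ is Wishart with $m-l$ degrees of freedom and scale $I_{l'}$. The matrix $G_3$ is independent of $(G_1,G_2)$, which determines $Q$. In particular, $\|QG\|_F^2\sim\chi^2_d$.

Put
$$S_1=\operatorname{tr}(W\Omega_{22}),\quad S_2=2\operatorname{tr}(QG_2\Omega_{23}G_3^T),\quad S_3=\operatorname{tr}\{QG_3(\Omega_{33}-I)G_3^T\}.$$
Since $R(\mathbf v)-R(\mathbf{vw})=\operatorname{tr}(QG\Omega G^T)$, the middle expression in (12) equals
$$S_1+S_2+(S_3-ES_3)-(\operatorname{tr}W-E\operatorname{tr}W)-l'(\operatorname{tr}\Omega_{11}+\operatorname{tr}\Omega_{22}).$$

Take $t=2(l+l')\log|\mathbf A|\le Cs(l+l')$. The bounds that follow hold with probability at least $1-Ce^{-t}$.

The variable $S_1$ is a weighted sum of chi-square variables, with mean in $[g/2,g]$ and weights in $[0,\lambda]$. By (F1),
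$$g/4-C\lambda t\le S_1\le2g+C\lambda t .$$
Given $(G_1,G_2)$, the variable $S_2$ is centred normal with variance at most $4\lambda S_1$, because $\Omega_{23}\Omega_{32}\preceq(\Omega^2)_{22}\preceq\lambda\Omega_{22}$. Hence $|S_2|\le S_1/2+4\lambda t$, and
$$g/8-C\lambda t\le S_1+S_2\le3g+C\lambda t .$$

By (F1) and (10),
$$|S_3-ES_3|\le C\{\epsilon(pl't)^{1/2}+\lambda t\},\qquad|\operatorname{tr}W-E\operatorname{tr}W|\le C(ml'+t).$$
Also, $\operatorname{tr}\Omega_{11}+\operatorname{tr}\Omega_{22}\le(ms)^{1/2}\lambda\le C\delta$.

All these error terms are absorbed in $\Delta$, since $m\le\delta$, $\epsilon^2\le s^{-\kappa/2}$, and
$$\lambda t\le C\delta(l+l')s^{-\kappa/2},\qquad\epsilon(pl't)^{1/2}\le C\delta\{l'+\epsilon^2(l+l')\}.$$
When $l=0$, (F1) also gives $|\xi|\le C\{(pl't)^{1/2}+t\}\le C\delta l'$.

There are at most $i|\mathbf A|^i$ pairs with $l+l'=i$. The total failure probability is at most $C\sum_{i\ge1}i|\mathbf A|^{-i}=o(1)$. ∎

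**Lemma 6.** *Fix $1\le l'\le\ell/2$. To each admissible $\mathbf v$ with $|\mathbf v|\le\ell/2$, assign a nonrandom admissible extension $\mathbf w(\mathbf v)$ of length $l'$. Then, for every $b>0$,*
$$E\Big[1\{\|X\|_{op}^2\le b\}\sum_{|\mathbf v|\le\ell/2}\pi(\mathbf v)\,e^{-\beta\xi(\mathbf v,\mathbf w(\mathbf v))}\Big]\le\exp\{2\beta^2l'(p+b)\}.$$

*Proof.* Condition on $\tau$. Write $\pi_X$ and $R_X$ to show the dependence on $X$. Fix $\mathbf v$, and use the blocks of the previous proof for the pair $(\mathbf v,\mathbf w(\mathbf v))$.

*A change of measure.* Given $G_1$ and $P_{\mathbf v}G_2$, the matrix $QG_2=(I-P_{\mathbf v})G_2$ is standard normal on a space of dimension $l'(m-l)$. Its norm is independent of its direction, and its direction determines $Q$. Given $(G_1,G_2)$, the matrix $QG_3$ is standard normal on a space of dimension $l'(p-l-l')$, and it is independent of $(I-Q)G_3$.

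Thus $\|QG_2\|_F^2$ and $\|QG_3\|_F^2$ are independent chi-square variables. They are also independent of the two directions and of $(I-Q)G$. The sum of two independent chi-square variables is independent of their ratio. Hence $\|QG\|_F^2\sim\chi^2_d$ is independent of the pair $\{(I-Q)G,\ QG/\|QG\|_F\}$.

Weighting a $\chi^2_d$ density by $e^{-\beta x}$ multiplies its mass by $(1+2\beta)^{-d/2}$ and its scale by $(1+2\beta)^{-1}$. Put
$$B=I-Q+(1+2\beta)^{-1/2}Q .$$
Then, for every measurable $f\ge0$,
$$E\{f(X)e^{-\beta\xi}\}=e^{\beta d}(1+2\beta)^{-d/2}Ef(BX)\le e^{2\beta^2l'p}\,Ef(BX),\tag{13}$$
where we used $\log(1+2\beta)\ge2\beta-2\beta^2$ and $d\le2l'p$.

*Stability of the weights.* For any list $\mathbf u$, we have $R_X(\mathbf u)=\min_Z\|X(I-\mathbf uZ)\|_F^2$. Since $B$ is a contraction, $R_{BX}(\mathbf u)\le R_X(\mathbf u)$.

Conversely, let $Y=BX(I-\mathbf uZ)$ be the least squares residual for $BX$. It is a projection of $BX$, so $\|Y\|_{op}\le\|BX\|_{op}$. Since $B^{-2}=I+2\beta Q$ and $Q$ has rank $l'$,
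$$R_X(\mathbf u)\le\|B^{-1}Y\|_F^2=\|Y\|_F^2+2\beta\|QY\|_F^2\le R_{BX}(\mathbf u)+2\beta l'\|BX\|_{op}^2 .$$

Apply the first inequality to the normalizing constant in (2), and the second to its numerator. This gives
$$\pi_{BX}(\mathbf v)\le\pi_X(\mathbf v)\exp(2\beta^2l'\|BX\|_{op}^2).$$
Now take $f(X)=1\{\|X\|_{op}^2\le b\}\pi_X(\mathbf v)$ in (13). We obtain
$$E\big[1\{\|X\|_{op}^2\le b\}\pi_X(\mathbf v)e^{-\beta\xi}\big]\le e^{2\beta^2l'(p+b)}\,E\pi_X(\mathbf v).$$
Summing over $\mathbf v$, and using $\sum_{\mathbf v}\pi_X(\mathbf v)\le1$, proves the lemma. ∎
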